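# Evaluation of Active Feature Acquisition Methods under Rare Direct Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active feature acquisition (AFA) agents choose which costly tests to order before making a prediction. Semi-offline reinforcement learning (RL) evaluates an agent from retrospective records by ignoring the tests it would not have ordered. If tests have no direct effect (NDE), this is valid and can save a factor exponential in the horizon. We ask how much of the saving remains when each test causes an unrecorded complication with probability at most $\varepsilon$. Let $\lambda$ bound the expected number of complications among the ignored tests. If the retrospective policy responds only to always-observed features, the sample size must grow by the factor $(1/\varepsilon)^{(2+o(1))\lambda}$ as $\varepsilon\to0$ and $\lambda\to\infty$. An explicit extrapolation estimator attains this factor. If the policy also remembers its tests for a bounded time, the factor is $(1/\varepsilon)^{\Theta(\lambda)}$. With unbounded memory, exponentially many records can be necessary already at $\lambda=1$, despite uniform overlap. Finally, an exponential saving over offline RL is possible if and only if $\varepsilon<1/2$. The lower bounds apply to all estimators.

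## 1 Introduction

An AFA agent orders different tests from the physicians whose records are used to evaluate it. Estimating its cost despite this shift is the problem of *active feature acquisition performance evaluation* (AFAPE), formulated by von Kleist, Zamanian, Shpitser and Ahmidi [1].

Without unobserved confounding, they distinguish two situations. If tests may affect the patient, one uses offline RL, which needs records that match the agent's decisions. If the NDE assumption holds, one can use semi-offline RL, which only needs records that contain the agent's tests. Many medical tests fall between these situations: they are usually harmless, but occasionally they are not.

### 1.1 Invasive Monitoring Example

Suppose a physician has 200 opportunities to order an invasive test and takes each with probability $1/2$. One test in a hundred causes a complication, such as an infection, which is not recorded as such. We want to evaluate an agent that relies on vital signs alone.

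Offline RL uses only patients who were never tested, a fraction $2^{-200}$. Semi-offline RL uses everyone. However, 63% of the patients had a complication that the agent would have avoided, and this may have changed their vital signs and their diagnosis.

A third option is to use the variation in the number of tests between patients and extrapolate to zero tests.

### 1.2 Paper Goal

We determine how many records AFAPE requires when direct effects are rare. We restrict only the probability of a complication. Its consequences may be arbitrary and permanent, and the agent may be randomized and fully adaptive.

### 1.3 Paper Outline and Contributions

Section 2 reviews related work and Section 3 defines the problem. The agent requests at most $k$ tests and declines at most $N$. The retrospective propensities are known and lie in $[\eta,p]$, and we set $\lambda=\varepsilon pN$. Section 4 joins the offline and semi-offline estimators by a path. Sections 5–7 then establish the following minimax sample sizes for a fixed, small error.

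| Direct effects | Physician's memory of costly tests | Records needed, in units of $\eta^{-k}$ |
|---|---|---|
| None | Any | $\Theta(1)$ |
| $\varepsilon\to0$, $\lambda\to\infty$ | None | $(1/\varepsilon)^{(2+o(1))\lambda}$ (Corollary 1) |
| $\varepsilon\le1/2$, $\lambda\to\infty$ | Bounded | $(1/\varepsilon)^{\Theta(\lambda)}$ (Theorem 4) |
| $\lambda\ge1$ | Unbounded, with $\eta<p$ | $e^{\Theta(N)}$ (Theorem 5) |
| $\varepsilon\ge1/2$ | Any | $\Theta((1-p)^{-N})$ (Theorem 6) |

The last row is the cost of offline RL. Theorem 6 also shows that this cost can be reduced exponentially for every $\varepsilon<1/2$. For bounded $\lambda$ and no memory, Corollary 2 gives the asymptotic minimax error itself. Sections 8 and 9 discuss the results, and the longer proofs are in the appendices.

## 2 Background and Related Methods

### 2.1 No Direct Effect (NDE) Assumption

Robins et al. [2] introduced the NDE assumption for testing and treatment regimes, and Liu et al. [3] developed its efficiency theory. Liu et al. point out that the NDE-based weighting estimator is inconsistent when NDE fails. They also note that its large gain is unavailable to estimators that remain regular and asymptotically linear without NDE.

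The closest work is [1], which treats exact NDE and unrestricted direct effects, and shows the bias from a violation in an experiment. We build on its freedom to choose an identifying policy $\pi_{\mathrm{id}}$. We know of no earlier minimax analysis between the two extremes.

### 2.2 Extrapolation and Population Recovery

Extrapolating to zero noise is the principle behind simulation-extrapolation [4] and zero-noise extrapolation [5]. Related estimators use Taylor expansions in the policy [6, 7] or low-order interactions [8]. Section 6 uses analytic continuation in the manner of Barvinok's interpolation method [9].

Our problem also resembles lossy population recovery, where one inverts a binomial thinning. Polyanskiy et al. [10] use linear programming duality there to pair linear estimators with two-point lower bounds, and they find a transition at erasure probability $1/2$. We borrow this strategy, and our threshold $1/2$ has the same algebraic origin. Their unknown is a distribution observed after thinning. Ours is a bounded response to a thinning that is never observed.

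Our explicit weights are Selberg's sieve weights [11]. The factor two in Corollary 1 has a counterpart in the model problem of sieve theory [11, 12], which concerns one-sided polynomial approximation. We need a two-sided statement and prove it directly.

### 2.3 History-dependent Retrospective Policies

Jajoo [13] and Luo et al. [14] prove exponential lower bounds for off-policy evaluation in partially observable processes with history-dependent logging. Their bounds show the limits of coverage and revealing conditions. Theorem 5 concerns a different restriction: each action alters the patient with probability of order $1/N$ or less.

## 3 Problem Definition

### 3.1 Feature Acquisition and Classification Process

At each step $t=1,\dots,T$ there are at most $d$ costly features $U^t_i$. We call $s=(t,i)$ a *slot*, and $A_s=1$ means that it is acquired. There are also free features $O^0,\dots,O^T$, which every policy observes. The observation $X^t$ consists of $O^t$ and the acquired part of $U^t$. The decisions $A^t$ are based on the history through step $t-1$.

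A record is $(A,X,Y)$, where $Y$ is the label. A known function, which includes the classifier, gives the cost $C=f_C(A,X,Y)\in[0,1]$. We observe $n$ independent records generated under the retrospective policy $\pi_\beta$. The target is the expected cost $J$ under the AFA policy $\pi_\alpha$, whose randomization we represent by an independent seed.

On every path, $\pi_\alpha$ *requests* at most $k$ slots and *declines* at most $N$. It is otherwise arbitrary.

### 3.2 Assumptions

#### 3.2.1 Fixed Assumptions

**Assumption 1 (Rare direct effects).** Each slot has an independent $\xi_s\sim\mathrm{Bernoulli}(\varepsilon)$, and $B_s=A_s\xi_s$ indicates a complication. A patient has potential features and a potential label for every complication pattern $b$. Features at step $t$ depend on $b$ only through step $t$. The collection $\omega$ of potential values has an arbitrary law and is independent of $\xi$. The realized values are those at $b=B$. Neither $\xi$ nor $B$ is recorded.

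**Remark 1 (The models are nested).** The case $\varepsilon=0$ is NDE, and $\varepsilon=1$ permits arbitrary direct effects. Smaller complication probabilities, even patient-dependent ones, are covered by adding coins to $\omega$ that decide whether a complication takes effect. Thus $\varepsilon$ only has to be an upper bound.

**Assumption 2 (No unobserved confounding and overlap).** Given the recorded past, the decisions at step $t$ are independent of each other and of $(\omega,\xi)$. Their propensities $\pi_s$ are known and satisfy $0<\eta\le\pi_s\le p<1$.

#### 3.2.2 Investigated Assumption

**Assumption 3 (Memory $r$).** The propensities at step $t$ depend only on $O^0,\dots,O^{t-1}$ and on the decisions and results of the last $r$ steps.

A policy with $r=0$ may still use the entire history of vital signs. The unconfounded policies in the experiments of [1] have $r\le1$. The value $r=\infty$ imposes no restriction.

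### 3.3 Problem Definition: Minimax AFAPE

A *design* consists of a horizon, feature spaces, the two policies and the cost function. For given $k,N,d,\eta,p,\varepsilon$ and $n$, define

$$R_r=\sup_{\text{designs with memory }r}\ \inf_{\hat J}\ \sup_{\text{laws of }\omega}\mathbb E|\hat J-J|.$$

The constant estimate $1/2$ shows that $R_0\le R_1\le\dots\le R_\infty\le1/2$. We write

$$n_*=n\eta^k,\qquad q=\varepsilon p,\qquad \lambda=Nq,\qquad \kappa=\frac p{1-p},\qquad \tau=\frac q{1-q}.$$

## 4 Extrapolation View

*Assumptions in this section: Assumptions 1 and 2.*

### 4.1 The Shadow Regime

Let $x_s\in[0,1]$ be functions of the recorded past. In the corresponding *shadow regime*, the agent is deployed, but each declined slot is still acquired with probability $x_s$. These extra acquisitions enter the recorded past and can cause complications. They are hidden from the agent and from the cost function.

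To estimate the cost of this regime, we run the agent on a retrospective record and obtain a simulated cost $C'$. We give the run the weight

$$\rho=\prod_{s\text{ requested}}\frac{A_s}{\pi_s}\ \prod_{s\text{ declined}}\left(\frac{x_sA_s}{\pi_s}+\frac{(1-x_s)(1-A_s)}{1-\pi_s}\right).\tag{1}$$

If the agent requests a missing feature, the run ends with $\rho=0$ and $C'=1/2$. In the language of [1], the rates $x_s$ specify $\pi_{\mathrm{id}}$. Under NDE, the choice does not affect the estimand. With direct effects, it does.

### 4.2 Identification

**Theorem 1 (Identification of shadow costs).** *The expected cost in the shadow regime is $\frac12+\mathbb E[\rho(C'-\frac12)]$. Moreover, if possibly complex rates always satisfy*

$$\frac{|x_s|^2}{\pi_s}+\frac{|1-x_s|^2}{1-\pi_s}\le v$$

*for a constant $v\ge1$, then $\mathbb E|\rho|^2\le\eta^{-k}v^N$.*

*Proof.* Condition on $\omega$, $\xi$, the seed and the recorded past. The next requests are then fixed, and the next $A_s$ are independent Bernoulli variables. Each factor in (1) is the likelihood ratio of the shadow decision to the retrospective one. This proves the first claim.

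The squared modulus of a factor has conditional mean at most $1/\eta$ for a requested slot and at most $v$ for a declined slot. Dividing by these numbers makes the running product a supermartingale. A completed run has at most $k$ slots of the first kind and $N$ of the second. ∎

Write $\rho(z)$ for the weight with $x_s=z\pi_s$, and let $\hat{\mathbb E}_n$ denote the average over records. Define the polynomials

$$\hat J(z)=\tfrac12+\hat{\mathbb E}_n\big[\rho(z)(C'-\tfrac12)\big],\qquad J(z)=\mathbb E\hat J(z).$$

Theorem 1 gives

$$\mathbb E|\rho(z)|^2\le\eta^{-k}\big(1+\kappa|1-z|^2\big)^N\qquad(z\in\mathbb C).\tag{2}$$

Up to centring the cost and averaging over seeds, $\hat J(0)$ and $\hat J(1)$ are the offline and semi-offline inverse probability weighting (IPW) estimators of [1]. We have $J(0)=J$. The regimes $z=0$ and $z=1$ produce the same cost unless an extra acquisition causes a complication, so

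$$|J(1)-J|\le\lambda.\tag{3}$$

The task is therefore to extrapolate from $z\approx1$, where the variance is small, to $z=0$.

**Lemma 1 (Binomial form of shadow costs).** *Each of the following holds for some $f:\{0,\dots,N\}\to[-1,1]$ with $f(0)=2J-1$.*

1. *If $r=0$, then $J(z)=\frac12+\frac12\mathbb Ef(\mathrm{Bin}(N,zq))$ for all $z\in[0,1]$.*
2. *For any $r$, the shadow cost with constant rate $x_s=x$ is $\frac12+\frac12\mathbb Ef(\mathrm{Bin}(N,\varepsilon x))$ for all $x\in[0,1]$.*

*Proof.* The requests, free features and cost are determined by $\omega$, the seed and $B$. A requested slot has a complication with probability $\varepsilon$, and a declined slot with probability $\varepsilon x_s$. In both cases of the lemma, $x_s$ does not depend on harmless extra acquisitions, so we can generate $B$ without them.

In case 1, toss $N$ independent coins with heads probability $zq$. Give the $j$th declined slot a complication if coin $j$ shows heads and an independent uniform variable is at most $\pi_s/p$. In case 2, use heads probability $\varepsilon x$ and omit the uniform variable. Given $l$ heads, the mean of $2C'-1$ does not depend on $z$ or $x$. Call it $f(l)$. ∎

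### 4.3 A Two-point Lower Bound

Consider $N$ steps with one costly feature each. Suppose these features are unaffected by complications and are acquired by a policy with memory $r$. Let $f:\{0,1\}^N\to[-1,1]$ be a function that may be random and dependent on the features, but is independent of $\xi$. Let $\bar f$ be the conditional mean of $f(B)$ given the $N$ decisions and the acquired values.

**Lemma 2 (Two-point bound).** $\;R_r\ge\frac12|\mathbb Ef(0)|\,\big(1-\sqrt{2n_*\mathbb E\bar f^2}\big).$

*Proof.* Prepend $k$ steps whose features $V_1,\dots,V_k$ are independent uniform signs, each acquired with propensity $\eta$. The agent requests exactly these. Let $Y$ be another independent uniform sign.

Define two populations in which the only nonconstant free feature is a sign $O^T$. Under pattern $b$ on the last $N$ slots, its conditional mean is $\pm f(b)Y\prod_jV_j$. The classifier predicts $O^T\prod_jV_j$ under zero-one loss. The two targets then differ by $|\mathbb Ef(0)|$.

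Apart from $O^T$, a record has the same law in both populations. Given the rest of the record, $O^T$ has mean zero if some $V_j$ is missing, and mean $\pm\bar fY\prod_jV_j$ otherwise. The Hellinger affinity is therefore

$$1-\eta^k+\eta^k\,\mathbb E\sqrt{1-\bar f^2}\ge1-\eta^k\mathbb E\bar f^2.$$

For $n$ records, the total variation distance satisfies $\mathrm{TV}^2\le1-(1-\eta^k\mathbb E\bar f^2)^{2n}\le2n_*\mathbb E\bar f^2$. The two mean absolute errors of any estimator sum to at least $|\mathbb Ef(0)|(1-\mathrm{TV})$. ∎

## 5 Retrospective Policies without Memory

*Assumptions in this section: Assumptions 1–3 with $r=0$ and $0<\varepsilon\le1/2$.*

### 5.1 Estimation

Let $\mu=\mathrm{Bin}(N,q)$, with probabilities $\mu_l$ and norms $\|\cdot\|_a$. The Krawtchouk polynomials $K_j$, of degree $j$, are defined by

$$\sum_jK_j(l)u^j=(1-u)^l(1+\tau u)^{N-l}.\tag{4}$$

The product of two such generating functions has $\mu$-mean $(1+\tau uu')^N$. The $K_j$ are therefore orthogonal, with

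$$h_j:=\|K_j\|_2^2=K_j(0)=\binom Nj\tau^j=\mu_j/\mu_0.\tag{5}$$

Expand the weight as

$$\rho(1-u)=\rho(1)\prod_{s\text{ declined}}\Big(1+u\,\frac{\pi_s-A_s}{1-\pi_s}\Big)=\sum_j\rho_ju^j.$$

For a polynomial $g=\sum_{j\le m}g_jK_j$, the *extrapolation estimator* is

$$\hat J_g=\tfrac12+\hat{\mathbb E}_n\Big[(C'-\tfrac12)\sum_{j\le m}g_j\rho_j\Big].$$

It needs one run of the agent and $O(Nm)$ further operations per record. Its bias is controlled by

$$\Delta(g)=\sum_{l=0}^N\big|\mu_lg(l)-\mathbb I(l=0)\big|,\qquad \Delta_m=\min_{\deg g\le m}\Delta(g).$$

This minimization is a linear program that depends only on $N$, $q$ and $m$.

### 5.2 Minimax Error

**Theorem 2 (Optimality of extrapolation).** *For $0\le m\le N$,*

$$\frac{\Delta_m}2\Big(1-\sqrt{2n_*\varepsilon^{m+1}}\Big)\le R_0\le\frac{\Delta_m}2+\sqrt{\frac{\Gamma_m}{n_*\varepsilon^m}},\qquad \Gamma_m=e^{38\lambda}\Big(\frac{e(1+m/\lambda)^2}{1-p}\Big)^m.$$

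*Every $\hat J_g$ with $\deg g\le m$ and $\|g\|_1\le2$ satisfies the upper bound with $\Delta(g)$ in place of $\Delta_m$.*

The next theorem shows that, for large $\lambda$, $\Delta_m$ falls from one to zero near $m=2\lambda$.

**Theorem 3 (The required degree).** *For $0\le m<N$,*

$$\min\Big\{1,\frac\lambda{m+1}\Big\}^{m+1}\le\Delta_m\le2\,\mathbb P\big(\mathrm{Bin}(N,q)>m/2\big).$$

*The upper bound is attained by $g=H^2/H(0)$, where $H=\sum_{j\le m/2}K_j$, and this $g$ has $\|g\|_1=1$. Moreover,*

$$\Delta_m=1\quad\text{if }\lambda\ge1\text{ and }m\le2\lambda-4\sqrt{\lambda\log(15\lambda)}.$$

Appendices A and B prove these theorems.

**Corollary 1 (Sharp sample size).** *Fix $p$ and $\delta\in(0,1)$, and let $\lambda\to\infty$. There is a constant $L$, depending only on $p$, such that*

$$R_0\to\tfrac12\quad\text{if }\ \log n_*\le(2-\delta)\lambda\log(1/\varepsilon),$$

$$R_0\to0\quad\text{if }\ \log n_*\ge(2+\delta)\lambda\log(1/\varepsilon)+L\lambda.$$

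*If also $\varepsilon\to0$, the transition is at $n=\eta^{-k}(1/\varepsilon)^{(2+o(1))\lambda}$.*

*Proof.* For the first claim, take $m=\lfloor(2-\delta/2)\lambda\rfloor$. Eventually $\Delta_m=1$, and $n_*\varepsilon^{m+1}\le\varepsilon^{\delta\lambda/2}\to0$.

For the second, take $m=\lfloor(2+\delta')\lambda\rfloor$ with a fixed $\delta'\in(0,\delta]$ such that $(2+\delta')p<2$. Then $m<N$, and $\Delta_m\to0$ by Chebyshev's inequality. Also $\log\Gamma_m\le(L-1)\lambda$ for a suitable $L$. ∎

Below the transition, no estimator asymptotically improves on reporting $1/2$. Above it, the explicit estimator with $g=H^2/H(0)$ is uniformly consistent.

**Corollary 2 (Error at polynomial sample sizes).** *Fix $p$, and let $N\to\infty$ with $\lambda$ in a compact subset of $(0,\infty)$. If $n_*=N^{a+o(1)}$ for a non-integer $a>0$, then*

$$R_0=\tfrac12\Delta_{\lfloor a\rfloor}+o(1).$$

*Proof.* Apply Theorem 2 with $m=\lfloor a\rfloor$. Here $\varepsilon=\Theta(1/N)$ and $\Gamma_m=O(1)$. ∎

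The error is thus a staircase in $\log n_*/\log N$. Each further factor $N$ in sample size buys one more order of bias correction.

## 6 Retrospective Policies with Memory

*Assumptions in this section: Assumptions 1–3 with $r\ge1$.*

With memory, a harmless test can change later testing and hence later complications. Part 1 of Lemma 1 no longer applies.

### 6.1 Bounded Memory

For bounded memory, we show that $J(z)$ is still at most $e^{O(1+\lambda)}$ on a fixed complex neighbourhood of $[0,1]$. This suffices for extrapolation.

**Theorem 4 (Extrapolation under bounded memory).** *For $r<\infty$, there are $c,L>0$, depending only on $d,r,p$, such that for every integer $m\ge1$,*

$$R_r\le Le^{L\lambda-cm}+n_*^{-1/2}\big(L(1+N/m)\big)^{m/2}.$$

The estimator and the proof are in Appendix C. Suppose $\lambda\ge1$ and $\varepsilon\le1/2$, and take $m$ to be a large multiple of $\lceil\lambda\rceil$. Then $n_*=(1/\varepsilon)^{O(\lambda)}$ gives any fixed accuracy. Since $R_r\ge R_0$, Corollary 1 shows that the order of this exponent is optimal.

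### 6.2 Unbounded Memory

A physician who stops after a fixed quota of tests removes the variation on which extrapolation relies. Such a physician violates overlap. The next theorem shows that a physician can have the same effect while keeping all propensities in an arbitrarily short interval.

**Theorem 5 (The bias cannot be corrected).** *Let $\eta<p$. There is $c=c(\eta,p)>0$ such that, for all $\varepsilon\in[0,1]$, $N\ge1/c$ and $n_*\le e^{cN}$,*

$$c\min\{1,\lambda+n_*^{-1/2}\}\le R_\infty\le\min\{1,\lambda+n_*^{-1/2}\}.$$

*The uncorrected estimator $\hat J(1)$, clipped to $[0,1]$, attains the upper bound.*

The proof is in Appendix D. At $\lambda=1$ and a small fixed error, a polynomial $n_*$ therefore suffices for every bounded memory, while unbounded memory requires an exponential one.

## 7 Comparison with the Offline RL View

*Assumptions in this section: Assumptions 1–3 with any $r$.*

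By (2), the offline estimator $\hat J(0)$ has error at most $\frac12n_{\mathrm{Off}}^{-1/2}$, where $n_{\mathrm{Off}}=n_*(1-p)^N$. It makes no use of $\varepsilon$. We now determine when a bound on $\varepsilon$ helps.

**Theorem 6 (Critical complication probability).**

1. *If $\varepsilon\ge1/2$, then $\frac1{12}\min\{1,n_{\mathrm{Off}}^{-1/2}\}\le R_r\le\frac12\min\{1,n_{\mathrm{Off}}^{-1/2}\}$.*
2. *If $\varepsilon<1/2$, then $R_r\le Le^{-cN}(1+n_{\mathrm{Off}}^{-1/2})$, where $c,L>0$ depend only on $\varepsilon$ and $\eta$.*

The proof is in Appendix E.

**Remark 2 (Estimated propensities).** Our upper bounds also hold for the root mean squared error. Suppose the estimators use independently fitted propensities $\hat\pi_s$ that obey Assumptions 2 and 3 and satisfy, on every path,

$$\sum_s\frac{(\pi_s-\hat\pi_s)^2}{\hat\pi_s(1-\hat\pi_s)}\le\frac1n.$$

The likelihood ratio of the $n$ records under $\pi$ to those under $\hat\pi$ then has second moment at most $e$, by the supermartingale argument of Theorem 1. By Cauchy–Schwarz, the bounds on absolute error grow by at most a factor $\sqrt e$.

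## 8 Discussion and Future Work

The results suggest three questions for an analyst who doubts the NDE assumption.

*1) How many complications does the retrospective policy add?* The bias of semi-offline IPW is at most $\lambda$. Once $\lambda$ is of order one, that bias can be large, however safe each single test is.

*Conclusion:* NDE should be judged per record, not per test.

*2) What does the retrospective policy remember?* Under exact NDE, the minimax sample size has the same order for every memory. Theorems 4 and 5 show that this fails already for $\varepsilon$ of order $1/N$.

*Conclusion:* Overlap alone does not justify extrapolation.

*3) Were complications recorded?* If $B$ is observed, replace each declined factor in (1) by $(1-B_s)/(1-\varepsilon\pi_s)$. Under the reweighted law, no declined slot has a complication. The proof of Theorem 1 then gives an unbiased estimator with $\mathbb E\rho^2\le\eta^{-k}(1-q)^{-N}$, for every memory.

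*Conclusion:* For small $\varepsilon$, recording complications reduces the price to about $e^\lambda$.

We have not determined the exact exponent for fixed $\varepsilon\in(0,1/2)$, or the leading constant for $1\le r<\infty$. The construction for Theorem 5 uses features with polynomially many bits, and we do not know whether binary features suffice. Our constants are not optimized. Doubly robust versions and an empirical study remain future work.

## 9 Conclusion

We studied AFAPE between exact NDE and unrestricted direct effects. An exponential advantage over offline RL survives exactly when tests are harmless more than half the time. For rare complications and policies without memory, the price relative to NDE is $(1/\varepsilon)^{(2+o(1))\lambda}$. Bounded memory preserves the order of this exponent, while unbounded memory can restore exponential dependence on the horizon.

## Appendix A: Proof of Theorem 2

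**Bias.** For $u=1-z$, the right side of (4) is the likelihood ratio of $\mathrm{Bin}(N,zq)$ to $\mu$. Comparing coefficients in Lemma 1 gives $\mathbb E[\rho_j(C'-\frac12)]=\frac12\mathbb E_\mu[fK_j]$. Hence

$$|\mathbb E\hat J_g-J|=\tfrac12\big|\mathbb E_\mu[fg]-f(0)\big|\le\tfrac12\Delta(g).$$

**Variance.** For $m=0$, the variance bound follows from (2) at $z=1$. Let $m\ge1$ and $a^2=m/(N\kappa)$. Parseval's identity on $|u|=a$, together with (2), gives

$$\sum_ja^{2j}\mathbb E\rho_j^2\le\eta^{-k}e^m.$$

For $j\le m$ we have $h_j\ge(N\tau/m)^j$, so $a^{-2j}/h_j\le(\kappa/\tau)^j\le(\varepsilon(1-p))^{-m}$. Since $\|g\|_2^2=\sum_jg_j^2h_j$, Cauchy–Schwarz yields

$$\mathbb E\Big(\sum_{j\le m}g_j\rho_j\Big)^2\le\eta^{-k}\Big(\frac e{\varepsilon(1-p)}\Big)^m\|g\|_2^2.\tag{6}$$

It remains to bound $\|g\|_2$. From $h_j\ge(\lambda/m)^j$ we get $|g_j|\le(1+m/\lambda)^{m/2}\|g\|_2$. From (4) we get $\sum_j|K_j(l)|\le2^l(1+\tau)^N$. Since $q\le\tau\le2q$,

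$$\|g\|_4^4\le\|g\|_2^4(1+m/\lambda)^{2m}(1+15q)^N(1+\tau)^{4N}\le\|g\|_2^4(1+m/\lambda)^{2m}e^{38\lambda}.$$

Hölder's inequality $\|g\|_2^6\le\|g\|_1^2\|g\|_4^4$ now gives

$$\|g\|_2^2\le\|g\|_1^2(1+m/\lambda)^{2m}e^{38\lambda}.$$

Insert this into (6) and use $|C'-\frac12|\le\frac12$. For $\|g\|_1\le2$, we obtain $\operatorname{Var}\hat J_g\le\Gamma_m/(n_*\varepsilon^m)$. A minimizer of $\Delta$ qualifies, because $\|g\|_1\le1+\Delta(g)\le1+\Delta(0)=2$.

**Lower bound.** By duality between $\ell_1$ and $\ell_\infty$, there is an $f$ with $|f|\le1$ and $f(0)=\Delta_m$ that is $\mu$-orthogonal to all polynomials of degree at most $m$. Thus $f=\sum_{j>m}f_jK_j$. Apply Lemma 2 to $b\mapsto f(|b|)$, where $|b|=\sum_sb_s$, with constant features and constant propensity $p$.

By (4), $K_j(|B|)$ is the $j$th elementary symmetric polynomial in the independent centred variables $(q-B_s)/(1-q)$. Conditioning on $A$ replaces these by $\varepsilon(p-A_s)/(1-q)$. The latter are independent and centred, with variance

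$$\varepsilon\tau\,\frac{1-p}{1-q}\le\varepsilon\tau.$$

Therefore $\mathbb E\bar f^2\le\sum_{j>m}f_j^2h_j\varepsilon^j\le\varepsilon^{m+1}$. ∎

## Appendix B: Proof of Theorem 3

**The general bounds.** By (5), $\|H\|_2^2=H(0)$. For $g=H^2/H(0)$, the numbers $\mu_lg(l)$ therefore form a probability vector. Its mass at zero is $\mu_0H(0)=\sum_{j\le m/2}\mu_j$. This gives the upper bound.

For the lower bound, let $\theta=\min\{1,\lambda/(m+1)\}^{m+1}$ and $f(l)=\theta(-1)^l\binom{m+1}l/h_l$. Then $|f(l)|\le\theta((m+1)/\lambda)^l\le1$ for $l\le m+1$, and $f$ vanishes elsewhere. The mean $\mathbb E_\mu[fg]$ is a multiple of an $(m+1)$th finite difference of $g$, so it vanishes when $\deg g\le m$. Hence $\Delta(g)\ge f(0)=\theta$.

**The threshold.** The idea is to compare an $L^1$ norm for $N$ trials with an $L^2$ norm for $2N$ trials. Let $\nu=\mathrm{Bin}(2N,q)=\mu*\mu$. By log-concavity of $\mu$,

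$$\nu_0=\mu_0^2,\qquad \nu_{2l}=\sum_i\mu_i\mu_{2l-i}\le(2l+1)\mu_l^2.\tag{7}$$

Let $\deg g\le m$ and put $G(i)=g(i/2)$. The hypothesis implies $m\le2\lambda-2$. Inner products and the norm $\|\cdot\|_\nu$ refer to $L^2(\nu)$.

*Step 1: an operator that exchanges even and odd points.* Define

$$(\mathcal SG)(i)=q(2N-i)G(i+1)+(1-q)\,i\,G(i-1),\qquad D(i)=2\lambda+(1-2q)i.$$

The operator $\mathcal S$ is self-adjoint, because $\nu_iq(2N-i)=\nu_{i+1}(1-q)(i+1)$. The operator $D-\mathcal S$ maps $i^j$ to $j\,i^j$ plus terms of lower degree. On polynomials of degree at most $m$, it is thus self-adjoint with eigenvalues $0,\dots,m$. Since $D\ge2\lambda$,

$$\langle G,\mathcal SG\rangle\ge(2\lambda-m)\|G\|_\nu^2\ge2\|G\|_\nu^2.\tag{8}$$

*Step 2: a bound on $\mathcal SG$.* In the orthonormal Krawtchouk basis for $\nu$, multiplication by $i$ is tridiagonal [15, §9.11]. Its diagonal entries are $2\lambda+(1-2q)j$. The entry between degrees $j-1$ and $j$ has modulus $\sqrt{q(1-q)j(2N-j+1)}\le\sqrt{2\lambda j}$.

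Hence $\|iP\|_\nu\le8\lambda\|P\|_\nu$ whenever $\deg P\le2\lambda-1$. It follows that

$$\|\mathcal SG\|_\nu\le\|DG\|_\nu+m\|G\|_\nu\le12\lambda\|G\|_\nu.$$

Since $\deg\mathcal SG\le m+1$ and $\lambda\ge1$,

$$\|(i+1)\mathcal SG\|_\nu\le108\lambda^2\|G\|_\nu.\tag{9}$$

*Step 3: comparison of norms.* Because $\mathcal S$ is self-adjoint and exchanges parities, even and odd points contribute equally to $\langle G,\mathcal SG\rangle$. By (7),

$$\langle G,\mathcal SG\rangle=2\sum_l\nu_{2l}\,g(l)\,(\mathcal SG)(2l)\le2\|g\|_1\max_i\sqrt{(i+1)\nu_i}\,|(\mathcal SG)(i)|.$$

The maximum is at most the left side of (9). Together with (8), this gives $\|G\|_\nu\le108\lambda^2\|g\|_1$.

*Step 4: evaluation at zero.* Cauchy–Schwarz and (5), applied to $\nu$, give $\nu_0G(0)^2\le\|G\|_\nu^2\sum_{j\le m}\nu_j$. By the Chernoff bound, the last sum is at most $e^{-(2\lambda-m)^2/(4\lambda)}\le(15\lambda)^{-4}$. Therefore

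$$\mu_0|g(0)|\le\frac{108}{225}\|g\|_1\le\tfrac12\|g\|_1,$$

and $\Delta(g)\ge1+\|g\|_1-2\mu_0|g(0)|\ge1$. The choice $g=0$ attains the value one. ∎

## Appendix C: Proof of Theorem 4

Let $\theta=(1-p)^{dr}$, and choose $a\in(0,1)$ with $(1+2a)^{dr}\le1+\theta/2$. Let $\Omega$ be the set of complex numbers at distance less than $a$ from $[0,1]$.

**Step 1: a bound for $J(z)$ on $\Omega$.** In the shadow regime, index the coins $\xi$ of declined slots by their order of appearance. This does not change the law, since each coin is fresh when its slot is reached. Let $Z\sim\mathrm{Bin}(N,\varepsilon)$ be the number of ones among these $N$ coins.

Condition on all coins, on $\omega$ and on the seed. The conditional mean of $C'-\frac12$ is a finite sum over sequences of extra acquisitions, weighted by products of $z\pi_s$ and $1-z\pi_s$. It is a polynomial in $z$, and its expectation is $J(z)-\frac12$ for all complex $z$.

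Call a step *risky* if it has a declined slot whose coin is one. Define the *state* as the extra acquisitions of the last $r$ steps. In a stretch between risky steps, the extra acquisitions affect neither the features nor the requests. The state therefore evolves by complex matrices whose rows sum to one.

Choose $z_0\in[0,1]$ with $|z-z_0|<a$. For one slot, the vectors $(z\pi_s,1-z\pi_s)$ and $(z_0\pi_s,1-z_0\pi_s)$ differ by at most $2a$ in $\ell_1$. A product of at most $r$ transition matrices thus differs from its stochastic counterpart at $z_0$ by at most $\theta/2$ in the $\ell_1$ norm of each row.

At $z_0$, every row of an $r$-step product gives mass at least $\theta$ to the state with no extra acquisitions. That product contracts row vectors of sum zero by the factor $1-\theta$. Its counterpart $P$ at $z$ contracts them by $1-\theta/2$. For a row vector $v$ of sum one, subtracting a point mass gives

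$$\|vP\|_{\ell_1}\le(1-\theta/2)(\|v\|_{\ell_1}+1)+1+\theta/2=(1-\theta/2)\|v\|_{\ell_1}+2.$$

Starting from a point mass, the norm is therefore at most $4/\theta$ after any number of full blocks. It is at most $6/\theta$ after the remaining steps of the stretch and the next risky step.

The state after a risky step determines that step's complications. Split the sum according to this state and repeat the argument. Each branch has at most $Z+1$ stretches, and the states at which we split determine the cost. Hence

$$|J(z)-\tfrac12|\le\mathbb E(6/\theta)^{Z+1}\le(6/\theta)e^{6\lambda/(p\theta)}=:M\qquad(z\in\Omega).$$

**Step 2: the estimator.** Let $\psi$ map the unit disc conformally onto the convex set $\Omega$, with $\psi(0)=1$. Put $w_0=\psi^{-1}(0)$. Expand $\hat J(\psi(w))-\frac12=\sum_j\hat a_jw^j$, and estimate $J$ by

$$\tfrac12+\operatorname{Re}\sum_{j\le m}\hat a_jw_0^j.$$

Cauchy's estimate gives $|\mathbb E\hat a_j|\le M$, so the bias is at most $M|w_0|^{m+1}/(1-|w_0|)$.

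The Schwarz lemma gives $|\psi(w)-1|\le2|w|$. On the circle $|w|^2=m/(N+m)$, inequality (2) therefore bounds the variance of $\hat J(\psi(w))$ by $e^{4\kappa m}/n_*$. By Cauchy's formula, each $\hat a_j$ with $j\le m$ has standard deviation at most

$$n_*^{-1/2}\big(e^{4\kappa}(1+N/m)\big)^{m/2}.$$

Summing with weights $|w_0|^j$ completes the proof. ∎

## Appendix D: Proof of Theorem 5

The upper bound follows from (2) and (3). Lemma 2 with the constant $f=\min\{1,(8n_*)^{-1/2}\}$ gives $R_\infty\ge\frac1{12}\min\{1,n_*^{-1/2}\}$. It remains to prove $R_\infty\ge c\min\{1,\lambda\}$. By Remark 1, we may lower $\varepsilon$ and assume $\varepsilon\le1/(2N)$.

We construct a physician who steers $\bar f$ to zero. Steering itself creates noise, because every decision is random. The physician therefore also controls how much the record reveals about the effects of later tests, and reduces this amount as $\bar f$ shrinks.

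**Step 1: the features.** Use $S=\lfloor N/3\rfloor$ rounds of three slots, with decisions $A_i^0,A_i^+,A_i^-$. Leftover slots have propensity $p$ and no role. For a small $\gamma\in(0,1]$, put

$$\bar p=\frac{p+\eta}2,\qquad \phi(y)=\frac1{1+e^{-y}},\qquad y_i=\gamma\sum_{j<i}(A_j^0-\bar p).$$

Let $\phi_{i,j}=\phi\big(\gamma(j-(i-1)\bar p)\big)$ for $0\le j<i$, and let $\phi_{i,i}=1$. These numbers increase in $j$. Independently for each $i$, draw a Markov chain of signs with

$$\sigma_{i,0}=1,\qquad \mathbb E[\sigma_{i,j+1}\mid\sigma_{i,j}]=\sigma_{i,j}\,\phi_{i,j}/\phi_{i,j+1}.$$

Set $\chi_i=\sigma_{i,i}$. Then $\mathbb E[\chi_i\mid\sigma_{i,0},\dots,\sigma_{i,j}]=\sigma_{i,j}\phi_{i,j}$.

For $1\le j<i$, split $\sigma_{i,j}$ into $i-1$ shares by Shamir's threshold scheme [16], using fresh randomness. Any $j$ shares determine the sign, and any fewer have a law that does not depend on it. Place one share in the first feature of each round before $i$. All other costly features are constant.

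The probability of the recorded decisions depends only on recorded values. Conditioning on the record therefore amounts to conditioning on the acquired shares. Thus

$$\mathbb E[\chi_i\mid\text{decisions and acquired values}]=\sigma_i\phi(y_i),\tag{10}$$

where $\sigma_i=\sigma_{i,j}$ with $j=A_1^0+\dots+A_{i-1}^0$. This sign is known before round $i$.

**Step 2: the direct effect.** For a number $v_1\in[0,S]$, define

$$f(b)=\frac12\Big[\varepsilon v_1+\gamma\sum_{i=1}^S\chi_i(b_i^+-b_i^-)\prod_{j<i}(1-b_j^+)(1-b_j^-)\Big].$$

At most one summand is nonzero, so $|f|\le1$. By (10), $\bar f=\varepsilon v_{S+1}/2$, where

$$v_{i+1}=v_i+\gamma Q_i\sigma_i\phi(y_i)(A_i^+-A_i^-),\qquad Q_i=(1-\varepsilon)^{\sum_{j<i}(A_j^++A_j^-)}\in[\tfrac12,1].$$

**Step 3: a potential.** Write $\phi=\phi(y)$, $\varrho=\sqrt{v^2+\phi^2}$ and $u=\phi/\varrho$. Define

$$\Phi(v,y)=\log\varrho+\varrho+\tfrac12\log(2\cosh y).$$

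Since $2\cosh y\ge1/(2\phi)$ and $\phi\le\varrho$, we have

$$|v|\le2e^{2\Phi}.\tag{11}$$

Differentiation gives

$$\partial_y\Phi=(1-\phi)u(u+\phi)+\tfrac12\tanh y,\qquad |\phi\,\partial_v\Phi|=(u+\phi)\sqrt{1-u^2}.$$

One of these always has modulus at least $1/12$. To see this, use $\tanh(y/2)=2\phi-1$ and consider three cases.

- If $u^2\ge7/8$, then $\partial_y\Phi\ge1-\phi^2+\frac12\tanh y-\frac18\ge\frac18$. For $y\le0$ this uses $\phi\le1/2$, and for $y\ge0$ it uses $\tanh y\ge2\phi-1$.
- If $u^2<7/8$ and $u+\phi\ge1/4$, then $|\phi\,\partial_v\Phi|\ge1/12$.
- If $u+\phi<1/4$, then $\tanh y\le2\phi-1<-1/2$, so $\partial_y\Phi\le\frac1{16}-\frac14$.

As a function of $(v,\phi)$, the term $\log\varrho+\varrho$ has gradient $O(1+\varrho^{-1})$ and Hessian $O(\varrho^{-1}+\varrho^{-2})$. Also $|\phi'|,|\phi''|\le\phi\le\min\{1,\varrho\}$. Hence

$$\partial_y\Phi,\quad\phi\,\partial_v\Phi,\quad\partial_y^2\Phi,\quad\phi\,\partial_v\partial_y\Phi,\quad\phi^2\partial_v^2\Phi$$

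are bounded by an absolute constant.

In one round, $y$ moves by at most $\gamma$, $v$ moves by at most $\gamma\phi$, and $\phi$ changes by at most a factor $e$. With $\Phi_i=\Phi(v_i,y_i)$, Taylor's theorem gives

$$\Phi_{i+1}-\Phi_i=\gamma(A_i^0-\bar p)\,\partial_y\Phi+\gamma Q_i\sigma_i(A_i^+-A_i^-)\,\phi\,\partial_v\Phi+O(\gamma^2).\tag{12}$$

The derivatives are evaluated at $(v_i,y_i)$, and the implied constant is absolute.

**Step 4: the policy.** Give $A_i^0$ propensity $p$ if $\partial_y\Phi<0$, and $\eta$ otherwise. Give $(A_i^+,A_i^-)$ propensities $(p,\eta)$ if $\sigma_i\partial_v\Phi<0$, and $(\eta,p)$ otherwise. These choices depend only on the recorded past.

By Step 3, the linear part of (12) has conditional mean at most $-\gamma(p-\eta)/24$. Fix $\gamma$ so small that the remainder is at most half this amount in modulus, and set $\zeta=\gamma(p-\eta)/192$. The increments of $\Phi_i$ are then bounded and have conditional mean at most $-4\zeta$.

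Take $v_1=\zeta S/2$, so that $\Phi_1\le\zeta S+1$. By the Azuma–Hoeffding inequality, $\Phi_{S+1}\le1-2\zeta S$ except with probability at most $e^{-c'S}$, where $c'=c'(\eta,p)>0$. Using (11) and $|\bar f|\le1$, we obtain

$$\mathbb E\bar f^2\le e^{-c'S}+e^{4-8\zeta S},\qquad f(0)=\varepsilon\zeta S/4.$$

If $c$ is small enough, $N\ge1/c$ and $n_*\le e^{cN}$, then $2n_*\mathbb E\bar f^2\le1/4$. Lemma 2 gives $R_\infty\ge\varepsilon\zeta S/16$. Since we replaced the original $\varepsilon$ by $\min\{\varepsilon,1/(2N)\}$, this is the required bound. ∎

## Appendix E: Proof of Theorem 6

**Part 1.** The better of $\hat J(0)$ and the constant $1/2$ attains the upper bound. For the lower bound, use constant propensity $p$ and

$$f(b)=\theta(1-1/\varepsilon)^{|b|},\qquad\theta=\min\{1,(8n_{\mathrm{Off}})^{-1/2}\}.$$

We have $|f|\le1$ because $\varepsilon\ge1/2$. Each acquired slot contributes a factor of mean zero, so $\bar f=\theta\,\mathbb I(A=0)$. Lemma 2 gives $R_0\ge\theta/4$.

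**Part 2.** Let $\hat J^\circ(x)$ be the estimator based on (1) with constant rate $x$. Define $\hat F_j$ by the polynomial identity

$$2(1+y)^N\Big(\hat J^\circ\Big(\frac y{1+y}\Big)-\frac12\Big)=\sum_{j=0}^N\binom Nj\hat F_j\,y^j.$$

Part 2 of Lemma 1 gives $\mathbb E\hat F_j=\mathbb Ef(\mathrm{Bin}(j,\varepsilon))$. By Theorem 1, the left side has variance at most $n_{\mathrm{Off}}^{-1}(1+|y|^2/\eta)^N$. For $j\ge1$, Cauchy's formula on $|y|^2=\eta j/N$ yields

$$\operatorname{sd}(\hat F_j)\le n_{\mathrm{Off}}^{-1/2}\binom Nj^{-1}\Big(\frac{eN}{\eta j}\Big)^{j/2}.\tag{13}$$

Let $a=\frac12-\varepsilon$, and choose $\theta\in(0,1)$ with $a^{-\theta}(a+2\varepsilon)<1$. Put $M=\lfloor\eta\theta N/(16e)\rfloor$. By enlarging $L$, we may assume $M\ge1$. Expand

$$W(u)=\sum_{i\ge\theta M}\binom Miu^i(1-u)^{M-i}=\sum_{\theta M\le j\le M}w_ju^j,$$

and note that $|w_j|\le2^j\binom Mj$. We estimate $J$ by $\frac12+\frac12\sum_jw_j\hat F_j$.

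The generating function of $\mathrm{Bin}(j,\varepsilon)$ in a variable $v$ is $u^j$, with $u=1-\varepsilon+\varepsilon v$. The bias is therefore at most the sum of the absolute coefficients of $1-W(u)$ as a polynomial in $v$. This norm is submultiplicative. It equals $1$ for $u$ and $2\varepsilon$ for $1-u$. The bias is thus at most

$$\sum_{i<\theta M}\binom Mi(2\varepsilon)^{M-i}\le\big(a^{-\theta}(a+2\varepsilon)\big)^M.$$

For $j\ge\theta M$, inequality (13) and $\binom Mj/\binom Nj\le(M/N)^j$ give

$$|w_j|\operatorname{sd}(\hat F_j)\le n_{\mathrm{Off}}^{-1/2}\Big(\frac{4eM^2}{\eta jN}\Big)^{j/2}\le n_{\mathrm{Off}}^{-1/2}\,2^{-j}.$$

The standard deviation of the estimator is therefore at most $n_{\mathrm{Off}}^{-1/2}2^{-\theta M}$. Since $M$ grows linearly in $N$, this proves the claim. ∎

## References

[1] H. von Kleist, A. Zamanian, I. Shpitser and N. Ahmidi. Evaluation of active feature acquisition methods for time-varying feature settings. arXiv:2312.01530.

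[2] J. Robins, L. Orellana and A. Rotnitzky. Estimation and extrapolation of optimal treatment and testing strategies. *Statistics in Medicine*, 2008.

[3] L. Liu, Z. Shahn, J. Robins and A. Rotnitzky. Efficient estimation of optimal regimes under a no direct effect assumption. *JASA*, 2021.

[4] J. Cook and L. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. *JASA*, 1994.

[5] K. Temme, S. Bravyi and J. Gambetta. Error mitigation for short-depth quantum circuits. *Physical Review Letters*, 2017.

[6] Y. Tang, M. Valko and R. Munos. Taylor expansion policy optimization. *ICML*, 2020.

[7] V. Farias, A. Li, T. Peng and A. Zheng. Markovian interference in experiments. *NeurIPS*, 2022.

[8] M. Cortez-Rodriguez, M. Eichhorn and C. L. Yu. Exploiting neighborhood interference with low-order interactions under unit randomized design. *Journal of Causal Inference*, 2023.

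[9] A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

[10] Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

[11] A. Selberg. Lectures on sieves. In *Collected Papers*, vol. II. Springer, 1991.

[12] Z. Brady. *Sieves and Iteration Rules*. PhD thesis, Stanford University, 2017.

[13] P. Jajoo. Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135.

[14] Y. Luo, P. Zhou, Z. Qin, J. Wang, Z. Fu, Y. Liu and C. Chen. Revealing after overwriting: An exponential POMDP OPE lower bound under history-dependent logging. arXiv:2610.05063.

[15] R. Koekoek, P. Lesky and R. Swarttouw. *Hypergeometric Orthogonal Polynomials and Their q-Analogues*. Springer, 2010.

[16] A. Shamir. How to share a secret. *Communications of the ACM*, 1979.
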